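# Exponential Lower Bounds for Training Hyperbolic Neural Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the worst-case cost of training a hyperbolic neural network to an approximate stationary point without losing a good initial fit. The network has a fixed number $k$ of hidden layers, curvature $-c\le -1$, bounded data and a small weight decay $\lambda$ on the geodesic norm of its parameters. The activation belongs to a class containing the identity and $\tanh$. The cost is exponential in an explicit quantity $R\asymp\sqrt{ck/\lambda}$. At fixed accuracy, Riemannian gradient descent takes at most $e^{(2+o(1))R}$ steps, and every deterministic first-order method needs $e^{(2/3-o(1))R}$ queries when the input dimension is exponentially large. For a fixed architecture, the number of random samples needed is $e^{(2+o(1))R}$. The lower bounds require hidden widths above a constant, and already hold for one hidden layer of width two with the identity activation. The corresponding Euclidean costs are polynomial in $1/\lambda$.

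**Keywords** Hyperbolic neural network · Riemannian gradient descent · Oracle complexity · Sample complexity

**Mathematics Subject Classification** 53Z50 · 68T07 · 90C60

## 1 Introduction

Hierarchical data embed well in hyperbolic space because circles there grow exponentially with their radius. Hyperbolic feed-forward neural networks (HFFNNs) [8] process such embeddings, and are trained by Riemannian stochastic gradient descent (RSGD) [2] or Riemannian Adam (RAdam) [1]. Whiting, Wang and Xin [15] gave convergence theorems for the weight-decayed loss at every depth and curvature, with step sizes controlled by a local Lipschitz constant. Their theorems contain no rate. Their experiments suggest that convergence is reasonably fast, that a constant step is enough, and that RAdam is faster still.

Lower bounds on hyperbolic space are known for geodesically convex optimization [6, 10]. In the Lipschitz case the price of curvature is exactly linear in the radius [5, 16]. The hard functions there, like those for nonconvex Euclidean problems [4], are not network losses. For networks, Li et al. [11] derived Lipschitz bounds in order to study robustness. The closest lower bound is that of van der Klis et al. [14], who showed that a different, Lorentz-type layer needs exponentially many bounded updates because its weights must travel exponentially far. In our setting all useful parameters lie within polynomial distance of the start. We know of no earlier complexity bound, upper or lower, for the problem of [15].

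In this paper, we determine how far the guarantees of [15] can be made quantitative. For inputs within distance $D\in[1,1/\lambda]$ of the origin, put

$$R=\sqrt{\frac{c}{\lambda}\Big(k-\frac1{1+D^2}\Big)}. \tag{1}$$

The task is to start from loss at most $1$ and find parameters with loss at most $2$ and gradient norm at most $\varepsilon$. Under the assumptions of Sect. 2, for each $\eta>0$ and all small $\lambda$, we prove the following.

- Riemannian gradient descent (RGD) with a constant step needs at most $2e^{(2+\eta)R}\varepsilon^{-2}$ steps (Theorem 1).
- Every deterministic first-order method needs $e^{(2/3-\eta)R}$ queries in the worst case, even for $\varepsilon=1$ (Theorem 2). This includes full-batch momentum and RAdam with any learning rates. The input dimension and the dataset are exponentially large.
- Every method that draws random samples needs $e^{(2-\eta)R}\varepsilon^{-2}$ of them on one of two exponentially large planar datasets (Theorem 3). Theorem 1 matches the exponent $2$, up to a factor of the number of parameters and $\log(2/\varepsilon)$.
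- With the step rule of [15], RGD needs $e^{(2-\eta)R}$ steps to reach $\varepsilon=\lambda$ on a dataset of two points (Theorem 4). This exponent is also exact.

The lower bounds need hidden widths of at least $2$ for the identity activation, and at least a constant depending on $\eta$ for $\tanh$.

The cause is the Möbius bias. A bias at distance about $r$ from the origin can magnify an angle by $e^{\sqrt c\,r}$, while weight decay charges only about $\lambda r^2$ for it. We use this to fit labels that vary on a scale near $e^{-R}$. An integration by parts then shows that *every* network fitting those labels is steep, so an algorithm cannot escape by moving to other parameters.

## 2 Background

### 2.1 Hyperbolic Neural Networks

Let $\mathbb D_c^n=\{x\in\mathbb R^n: c|x|^2<1\}$ be the Poincaré ball of curvature $-c$, with Möbius addition $\oplus_c$ as in [8, 15], and let $\kappa=\sqrt c$. The map $b\mapsto x\oplus_c b$ is the hyperbolic translation along the geodesic from $0$ to $x$. Its differential at $0$ is a positive multiple of the identity. We use normal coordinates

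$$\operatorname{Exp}u=\tanh\Big(\frac{\kappa|u|}2\Big)\frac{u}{\kappa|u|},\qquad \operatorname{Log}=\operatorname{Exp}^{-1},$$

so that $|b|_{\mathbb D}:=\operatorname{dist}(0,b)=|\operatorname{Log}b|$. In these coordinates, adding a bias is the map

$$\Phi(u,b)=\operatorname{Log}(\operatorname{Exp}u\oplus_c b).$$

An HFFNN with $k$ hidden layers and a Euclidean output layer, as in [15, Sect. 4.1], sends the input with normal coordinates $x\in\mathbb R^{n_0}$ to

$$h_0=x,\qquad h_i=\sigma\big(\Phi(W_ih_{i-1},b_i)\big),\qquad f(x;\mathbf W)=\langle a,h_k\rangle+a_0 .$$

Here $W_i\in\mathbb R^{n_i\times n_{i-1}}$ and $b_i\in\mathbb D_c^{n_i}$. The activation $\sigma$ acts coordinatewise. We assume that it is $C^2$ and nondecreasing, that $\sigma(0)=0<\sigma'(0)$, and that $\sigma'$ and $\sigma''$ are bounded. (Since $\operatorname{Exp}u=\exp_0^c(u/2)$, the activation in the notation of [15] is $t\mapsto\sigma(2t)/2$, which lies in the same class.)

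The parameters $\mathbf W=(W_1,b_1,\dots,W_k,b_k,a,a_0)$ range over a product manifold $M$. Their squared distance from the origin is

$$|\mathbf W|^2=\sum_i\big(\|W_i\|_F^2+|b_i|_{\mathbb D}^2\big)+|a|^2+a_0^2 .$$

A dataset $\mathbf X$ is a finite multiset of pairs $(x,y)$. It is *admissible* if $|x|\le D$ and $|y|\le7$ for all its pairs. The loss is

$$\mathcal L(\mathbf W)=\frac1{|\mathbf X|}\sum_{(x,y)\in\mathbf X}\ell(\mathbf W;x,y),\qquad \ell=(f(x;\mathbf W)-y)^2+\lambda|\mathbf W|^2 .$$

We measure biases by geodesic distance because this makes $\mathcal L$ coercive, a property on which the proofs of [15] rely. The set $\{\mathcal L\le v\}$ lies in the geodesically convex ball $K_v=\{\lambda|\mathbf W|^2\le v\}$.

**Conventions.** We fix $k$, $\sigma$ and $\eta\in(0,1/2)$. All results hold for $\lambda\le\lambda_0(k,\sigma,\eta)$, and for all $c\ge1$, $1\le D\le1/\lambda$ and $0<\varepsilon\le1$. Constants $C$ and implied constants depend only on $k,\sigma,\eta$. The symbol $o(1)$ refers to $\lambda\to0$, uniformly in everything else. With $\alpha=D^2/(1+D^2)\ge 1/2$, formula (1) reads $R=\kappa\sqrt{(k-1+\alpha)/\lambda}$. In particular, $\kappa$, $1/\lambda$ and $D$ are at most $2R^2$.

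### 2.2 Riemannian Training

**Definition 1** A *start* is a point $\mathbf W^0$ with $\mathcal L(\mathbf W^0)\le1$. An *$\varepsilon$-solution* is a point with $\mathcal L\le2$ and $|\operatorname{grad}\mathcal L|\le\varepsilon$.

The bound on the loss excludes stationary points that ignore the data. A method is given a start but is free to discard it, so our lower bounds apply to every initialization scheme.

A *first-order method* adaptively queries points of $M$ and receives the exact values of $\mathcal L$ and $\operatorname{grad}\mathcal L$. A *sampling method* receives independent uniform samples from $\mathbf X$ and may do any randomized computation with them. RSGD and RAdam with independently drawn mini-batches are sampling methods.

RGD is the iteration $\mathbf W^{t+1}=\exp_{\mathbf W^t}(-\gamma_t\operatorname{grad}\mathcal L(\mathbf W^t))$. Let $C_{\mathbf W}$ be the maximum of $\|\operatorname{Hess}\mathcal L\|$ on the unit ball around $\mathbf W$, which is the Lipschitz constant of the gradient there. The step rule of [15] requires $\gamma_t\le1/t$ and

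$$0\le\gamma_t\le\min\Big(\frac2{C_{\mathbf W^t}},\frac1{|\operatorname{grad}\mathcal L(\mathbf W^t)|}\Big). \tag{2}$$

By Taylor's theorem, a step obeying (2) does not increase the loss. We also use a standard estimate for constant steps (compare [3]).

**Proposition 1** *Suppose that $\mathcal L(\mathbf W^0)\le v$ and that $\|\operatorname{Hess}\mathcal L\|\le H$ on $K_v$. Then RGD with a constant step $0<\gamma\le1/H$ never increases the loss, and it reaches gradient norm at most $\varepsilon$ within $2v/(\gamma\varepsilon^2)$ steps.*

*Proof* Suppose that $\mathcal L(\mathbf W)\le v$ and $g=\operatorname{grad}\mathcal L(\mathbf W)\ne0$, and put $p(t)=\mathcal L(\exp_{\mathbf W}(-tg))$. Until the first positive time at which $p$ returns to $p(0)$, the geodesic stays in $K_v$, and so $p(t)\le p(0)-t(1-Ht/2)|g|^2$. That time is therefore at least $2/H$, and $p(\gamma)\le p(0)-\gamma|g|^2/2$. Sum over the steps and use $\mathcal L\ge0$. ∎

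## 3 Complexity of Training HFFNNs

### 3.1 Upper Bounds

**Theorem 1** *Take any widths, any admissible dataset and any start.*

*(a) RGD with the constant step $e^{-(2+\eta)R}$ reaches an $\varepsilon$-solution within $2e^{(2+\eta)R}\varepsilon^{-2}$ steps.*

*(b) Let $P=\dim M$. There is a sampling method that uses $\lceil Pe^{(2+\eta)R}\varepsilon^{-2}\log(2/\varepsilon)\rceil$ samples and returns an $\varepsilon$-solution with probability at least $2/3$.*

*Proof* By Lemma 1 below, $\|\operatorname{Hess}\mathcal L\|\le G_1^2\le e^{(2+\eta)R}$ on $K_1$. Thus (a) follows from Proposition 1.

For (b), let $v=(1+\eta/4)^2$ and $G=G_v=R^Ce^{(1+\eta/4)R}$. Let $\hat{\mathcal L}$ be the loss on the $S$ samples. The exponential map at the origin of $M$ is $e^{2R}$-Lipschitz on the ball of radius $\sqrt{2/\lambda}$. Hence $K_v$ has a net of mesh $\eta\varepsilon/(32G^2)$ whose cardinality has logarithm at most $CPR\log(2/\varepsilon)$.

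At a net point, the random vector $(\ell,\operatorname{grad}\ell)$ has norm at most $2G$. By McDiarmid's inequality, its sample mean is within $2G(1+\sqrt{2t})/\sqrt S$ of its expectation with probability at least $1-e^{-t}$. Our $S$ exceeds $CG^2PR\,\varepsilon^{-2}\log(2/\varepsilon)$. So, with probability at least $2/3$, the deviation is at most $\eta\varepsilon/8$ at every net point. Lemma 1 extends this to

$$|\hat{\mathcal L}-\mathcal L|\le\eta\varepsilon/4,\qquad|\operatorname{grad}\hat{\mathcal L}-\operatorname{grad}\mathcal L|\le\eta\varepsilon/4\qquad\text{on }K_v .$$

In particular, $\hat{\mathcal L}(\mathbf W^0)\le v$. By Proposition 1, RGD on $\hat{\mathcal L}$ with step $G^{-2}$ finds a point with $\hat{\mathcal L}\le v$ and $|\operatorname{grad}\hat{\mathcal L}|\le\varepsilon/2$. This point lies in $K_v$, so it is an $\varepsilon$-solution for $\mathcal L$. ∎

**Lemma 1** *There is a constant $C$ such that the following holds for $1\le v\le2$ and $G_v=R^Ce^{\sqrt vR}$. If $|x|\le D$ and $|y|\le7$, then on $K_v$ the functions $f(x;\cdot)$ and $\ell(\cdot\,;x,y)$ and their gradients are bounded by $G_v$, and their Hessians are bounded by $G_v^2$.*

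*Proof* Dots denote derivatives along a unit-speed geodesic, at a point of $K_v$. Put

$$u_i=W_ih_{i-1},\qquad p_i=\Phi(u_i,b_i),\qquad m_i=\min(|u_i|,|b_i|_{\mathbb D}).$$

All parameters have norm at most $2R$, and $|p_i|\le|u_i|+|b_i|_{\mathbb D}$. Hence $|u_i|,|h_i|\le R^C$. We have

$$\dot u_i=\dot W_ih_{i-1}+W_i\dot h_{i-1},\qquad \ddot u_i=2\dot W_i\dot h_{i-1}+W_i\ddot h_{i-1}.$$

Lemma 2 below and the chain rule give

$$|\dot p_i|\le R^Ce^{\kappa m_i}(1+|\dot u_i|),\qquad|\ddot p_i|\le R^C\big(e^{2\kappa m_i}(1+|\dot u_i|)^2+e^{\kappa m_i}|\ddot u_i|\big).$$

Also $|\dot h_i|\le C|\dot p_i|$ and $|\ddot h_i|\le C(|\ddot p_i|+|\dot p_i|^2)$. By induction on $i$, we get $|\dot f|\le R^CE$ and $|\ddot f|\le R^CE^2$, where $E=\exp(\kappa\sum_im_i)$.

Since $m_1\le D\|W_1\|_F$ and $m_1\le|b_1|_{\mathbb D}$, we have $m_1^2/\alpha\le\|W_1\|_F^2+|b_1|_{\mathbb D}^2$. By Cauchy–Schwarz,

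$$\kappa\sum_im_i\le\kappa\sqrt{\alpha+k-1}\,\Big(\frac{m_1^2}\alpha+\sum_{i\ge2}m_i^2\Big)^{1/2}\le\kappa\sqrt{\alpha+k-1}\,|\mathbf W|\le\sqrt v\,R .$$

This proves the bounds for $f$. Those for $\ell$ follow, because $|f|\le R^C$ and the Hessian of $|\mathbf W|^2$ has norm at most $2(1+\kappa|\mathbf W|)$. ∎

**Lemma 2** *Let $r=|u|$, $\rho=|b|_{\mathbb D}$ and $m=\min(r,\rho)$. Along any unit-speed geodesic of $\mathbb R^n\times\mathbb D_c^n$, the derivatives at $(u,b)$ satisfy*

$$|\dot\Phi|\le C\kappa(1+r+\rho)e^{\kappa m},\qquad|\ddot\Phi|\le C\kappa^2(1+r+\rho)e^{2\kappa m},$$

*where $C$ is an absolute constant.*

*Proof* Multiplying all distances by $\kappa$ reduces the claim to $\kappa=1$. We work in the hyperboloid model in $\mathbb R^{1+n}$, with $|\cdot|$ the Euclidean norm. Translation by $\operatorname{Exp}u$ is the matrix $e^{B_u}$, where

$$B_u=\begin{pmatrix}0&u^T\\u&0\end{pmatrix},\qquad\|B_u\|=|u| .$$

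Let $(u(t),b(t))$ be the geodesic, and put $z(t)=(z_0,\mathbf z)=e^{B_{u(t)}}b(t)$.

By the power series, $e^{B_{u(t)}}$ and its first two derivatives have norm at most $e^{|u(t)|}$. The vectors $b$ and $\dot b$ are images under $e^{B_{\operatorname{Log}b}}$ of vectors of norm at most $1$, and $\ddot b$ is $b$ times its squared speed. So all three have norm at most $e^{|b(t)|_{\mathbb D}}$. Hence $|\ddot z(t)|\le Ce^{r+\rho}$ for $|t|\le1$.

The point $z(0)$ is at a distance $d\in[|r-\rho|,r+\rho]$ from the origin. Thus $z_0(0)=\cosh d\ge\frac12e^{r+\rho-2m}$, and

$$|\ddot z(t)|\le Ce^{2m}z_0(0)\qquad(|t|\le1).$$

We obtain the first derivative from positivity, as in Glaeser's inequality [9]. For a unit vector $\omega$, the function $\varphi=z_0+\langle\omega,\mathbf z\rangle$ is positive, and $\varphi(0)\le2z_0(0)$. Taylor's theorem gives

$$0<\varphi(\pm e^{-m})\le\pm e^{-m}\dot\varphi(0)+Cz_0(0),$$

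so $|\dot\varphi(0)|\le Ce^mz_0(0)$. Comparing $\omega$ with $-\omega$ yields $|\dot{\mathbf z}(0)|\le Ce^mz_0(0)$.

Finally, $\Phi=\psi(|\mathbf z|^2)\mathbf z$ with $\psi(q)=\operatorname{arsinh}(\sqrt q)/\sqrt q$. This function is smooth on $[0,\infty)$, and $|\psi^{(j)}(q)|\le C(1+q)^{-j-1/2}\log(2+q)$ for $j\le2$. So the $j$-th derivative of $\Phi$ with respect to $\mathbf z$ has norm at most $C(1+d)z_0^{-j}$. The chain rule completes the proof. ∎

### 3.2 Lower Bounds

Put $\beta=\eta/6$. Lemma 3 below supplies a width $n_*$, which equals $2$ when $\sigma$ is unbounded above. **In this subsection all hidden widths are at least $n_*$.** The lemma also supplies a number

$$e^{-R}\le\delta\le e^{-(1-\eta/3)R}$$

and parameters $\mathbf W^*$ that fit the labels $6s$ on the segment

$$x(s)=D'e_1+\delta s\,e_2,\qquad-1\le s\le1,\qquad D'=(1-\lambda)D .$$

Precisely, $\lambda|\mathbf W^*|^2\le1-\beta$ and $f(x(s);\mathbf W^*)=6s+o(1)$, and $\mathbf W^*$ ignores all input coordinates after the second. Since $(\beta+o(1))^2\le\beta$, it is a start for every dataset whose inputs project to points $x(s)$ and whose labels are within $\beta$ of $6s$.

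Given any $\mathbf W$, write $F(s)=f(x(s);\mathbf W)$. Let $V$ be the tangent vector at $\mathbf W$ whose $W_1$-component is $(\delta/D')(W_1e_2)e_1^T$ and whose other components vanish. Moving along $V$ translates the input:

$$f(x(s);\mathbf W+tV)=F(s+t),\qquad\text{and}\qquad|V|\le2\delta/\sqrt\lambda\ \text{ if }\mathbf W\in K_2. \tag{3}$$

Let $\Gamma$ be the set of midpoints of a partition of $[-1,1]$ into $\lceil e^{4R}\rceil$ equal intervals. A bar denotes the average over $s\in\Gamma$. Lemma 4 below shows that

$$\mathbf W\in K_2\ \text{ and }\ \overline{(F-6s)^2}\le4\quad\Longrightarrow\quad\overline{(1-s^2)F'}\ge1. \tag{4}$$

The first proof uses the chain and resisting-oracle method of [4, 12, 13]. The new point is that a dataset can enforce the chain structure for all values of all the parameters.

**Theorem 2** *Let $T=\lceil e^{(2/3-\eta)R}\rceil$ and $n_0\ge(n_1+2)T+2$. For every deterministic first-order method making fewer than $T$ queries, there is an admissible dataset of at most $e^{5R}$ points such that $\mathbf W^*$ is a start and the output of the method is not a $1$-solution.*

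*Moreover, on one fixed such dataset, the first $T$ iterates from $\mathbf W^*$ of full-batch RGD, RGD with momentum and RAdam are not $1$-solutions, whatever the learning rates.*

*Proof* Let $N=2T$. Let $g_1,\dots,g_N$ be orthonormal vectors orthogonal to $e_1$ and $e_2$, and put $g_{N+1}=0$. The dataset has one point for each $s\in\Gamma$, $1\le j\le N$ and $\xi=\pm1$:

$$x=x(s)+\xi\lambda(g_j-g_{j+1}),\qquad y=6s+\xi\beta(1-s^2).$$

It has at most $e^{5R}$ points. It is admissible because $D'^2+\delta^2+2\lambda^2\le D^2$, and $\mathbf W^*$ is a start.

Regard $f$ as a function of $u=W_1x$. Let $\phi_j\in\mathbb R^{n_1}$ be the average of $2\xi(f-y)\nabla_uf$ over the points with index $j$, and put $\phi_0=0$. Summation by parts gives

$$\nabla_{W_1}\mathcal L=Z_1e_1^T+Z_2e_2^T+\frac\lambda N\sum_{l=1}^N(\phi_l-\phi_{l-1})g_l^T+2\lambda W_1. \tag{5}$$

The vectors $Z_1,Z_2,\phi_j$, the loss, and the other components of the gradient depend on the $g_l$ only through the products $W_1g_l$.

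*A query reveals one new direction.* Suppose that $W_1g_l=0$ for all $l\ge t$. Then the points with index $j\ge t$ have $W_1x=W_1x(s)$, so $\phi_t=\phi_{t+1}=\dots=\phi_N$. The sum in (5) therefore stops at $l=t$. The loss and its gradient are thus determined by $g_1,\dots,g_t$.

*Half of the directions are not enough.* Suppose that $W_1g_l=0$ for all $l>T$, and that $\mathcal L(\mathbf W)\le2$. On the half of the data with $j>T$, the prediction is $F(s)$. Averaging over $\xi$ shows that $\overline{(F-6s)^2}\le4$, so (4) applies. Since $F'(s)=\delta\langle\nabla_uf,W_1e_2\rangle$,

$$\langle\phi_N,W_1e_2\rangle=-\frac{2\beta}\delta\,\overline{(1-s^2)F'}\le-\frac{2\beta}\delta .$$

As $|W_1e_2|\le\sqrt{2/\lambda}$, it follows that $|\phi_N|\ge\beta\sqrt\lambda/\delta$. Apply the matrix (5) to the unit vector $N^{-1/2}\sum_lg_l$. The sum telescopes, and we obtain

$$|\operatorname{grad}\mathcal L|\ge\frac{\lambda|\phi_N|}{N^{3/2}}-2\lambda\|W_1\|_F\ge\frac{\beta\lambda^{3/2}}{\delta N^{3/2}}-2\sqrt{2\lambda}.$$

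Here $\delta N^{3/2}\le8e^{-\eta R}$, so the right side exceeds $1$. Hence no point with $W_1g_l=0$ for all $l>T$ is a $1$-solution.

*Choosing the directions.* By padding, we may regard the output as query number $T$. After query $t$, choose $g_t$ orthogonal to $e_1$, $e_2$, the earlier $g_l$, and all rows of the first-layer matrices queried so far. Choose $g_{T+1},\dots,g_N$ in the same way at the end. The bound on $n_0$ leaves room for these choices.

Query $t$ then satisfies $W_1g_l=0$ for all $l\ge t$. It can therefore be answered from $g_1,\dots,g_t$, consistently with the final dataset. The output has $W_1g_l=0$ for $l>T$, so it is not a $1$-solution.

For the last statement, take $g_l=e_{l+2}$. None of the three methods changes a column of $W_1$ in which all past gradients vanish. By (5) and induction, iterate $t$ has $W_1g_l=0$ for all $l>t$. ∎

The next proof is a two-point testing argument; see [7] for sample lower bounds on gradient norms in convex problems.

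**Theorem 3** *Let $n_0\ge2$. There are two admissible datasets, both supported on the segment $x(s)$ and both having $\mathbf W^*$ as a start, with the following property. Any sampling method that returns an $\varepsilon$-solution with probability at least $2/3$ on each of them needs at least $e^{(2-\eta)R}\varepsilon^{-2}$ samples.*

*Proof* Let $Q=\lfloor\beta\sqrt\lambda/(2\delta\varepsilon)\rfloor$, which is at least $3$. For each $s\in\Gamma$ and $\xi=\pm1$, the dataset $\mathbf X_\pm$ contains $Q\pm\xi$ copies of the pair

$$\big(x(s),\ 6s+\xi\beta(1-s^2)\big).$$

The two losses differ by

$$\mathcal L_+-\mathcal L_-=-\frac{4\beta}Q\,\overline{(1-s^2)(F-6s)} .$$

Suppose that $\mathcal L_+(\mathbf W)\le2$. By the triangle inequality, $\overline{(F-6s)^2}\le(\sqrt2+\beta)^2\le4$. Differentiating along $V$ and using (3) and (4), we get

$$|\operatorname{grad}\mathcal L_+-\operatorname{grad}\mathcal L_-|\ge\frac{4\beta}Q\cdot\frac{\sqrt\lambda}{2\delta}\ge4\varepsilon .$$

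Thus no point is an $\varepsilon$-solution for both datasets. If the method succeeds with $S$ samples, the two laws of these samples must be at total variation distance at least $1/3$.

The Kullback–Leibler divergence of one sample is $Q^{-1}\log\frac{Q+1}{Q-1}\le3/Q^2$. Pinsker's inequality gives $1/9\le3S/(2Q^2)$. Therefore

$$S\ge\frac{2Q^2}{27}\ge\frac{\beta^2\lambda}{216\,\delta^2\varepsilon^2}\ge e^{(2-\eta)R}\varepsilon^{-2}.\qquad∎$$

**Theorem 4** *Let $n_0\ge3$. There are an admissible dataset of two points and a start such that RGD with any steps obeying (2) has $|\operatorname{grad}\mathcal L(\mathbf W^t)|>\lambda$ for all $t\le e^{(2-\eta)R}$.*

*Proof* Take the data $(x(1),6)$ and $(x(-1),-6)$. Let $\mathbf W^0$ be $\mathbf W^*$ with the third column of $W_1$ replaced by a unit vector. Its loss is at most $1-\beta+o(1)$, so it is a start, and by (2) every iterate has loss at most $1$.

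At any point with loss at most $1$, we have $|F(\pm1)\mp6|\le\sqrt2$. By (3), moving by $\pm2V$ gives one data point the prediction previously made for the other. Hence

$$\mathcal L(\mathbf W\pm2V)\ge\tfrac12(12-\sqrt2)^2>50 .$$

Since $|2V|\le1$, the second difference gives $98\le C_{\mathbf W}|2V|^2\le16\,C_{\mathbf W}\delta^2/\lambda$. Thus (2) forces $\gamma_t\le\delta^2/(3\lambda)$.

The third column $w_t$ of $W_1$ is affected only by weight decay, so $w_{t+1}=(1-2\lambda\gamma_t)w_t$. It follows that

$$|\operatorname{grad}\mathcal L(\mathbf W^t)|\ge2\lambda|w_t|\ge2\lambda(1-\delta^2t).$$

This exceeds $\lambda$ for $t<\delta^{-2}/2$, and $\delta^{-2}/2>e^{(2-\eta)R}$. ∎

The constant step of Theorem 1(a) obeys (2), by Lemma 1 with $v=(1+\sqrt\lambda)^2$. Since $\lambda^{-2}\le4R^4$, the exponent $2$ in Theorem 4 is exact for rule (2). It remains to prove the lemmas.

**Lemma 3** *There is $n_*=n_*(\sigma,\eta)$, equal to $2$ if $\sigma$ is unbounded above, with the following property. If $n_0\ge2$ and $n_1,\dots,n_k\ge n_*$, then there exist $\delta\in[e^{-R},e^{-(1-2\beta)R}]$ and $\mathbf W^*$ such that $W_1^*$ vanishes outside its first two columns,*

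$$\lambda|\mathbf W^*|^2\le1-\beta,\qquad\text{and}\qquad f(x(s);\mathbf W^*)=6s+o(1)\ \text{ uniformly for }|s|\le1 .$$

*Proof* We use only the first $n=n_*$ coordinates of each hidden layer. Let $p=(e_1+\dots+e_{n-1})/\sqrt{n-1}$ and $q=e_n$. The plane they span is preserved by the Möbius operations and by the activation:

$$\sigma(z_1p+z_2q)=\bar\sigma(z_1)p+\sigma(z_2)q,\qquad\bar\sigma(z)=\sqrt{n-1}\,\sigma\big(z/\sqrt{n-1}\big).$$

Put $\tau=\lambda^{-1/4}$ and $\bar h=\bar\sigma(\tau)$. We need $\bar h^2\ge4/\beta$ for small $\lambda$. If $\sigma$ is unbounded above, this holds with $n=2$. Otherwise it holds once $(n-1)\sigma(1)^2\ge4/\beta$.

Set

$$r=\frac{1-\beta}{\sqrt{\lambda(k-1+\alpha)}},\qquad r_1=\alpha r,\qquad r_2=\dots=r_k=r,$$

so that $\kappa\sum_ir_i=(1-\beta)R$. Define amplitudes $A_i$ and the number $\delta$ by

$$A_k=\sqrt\lambda,\qquad A_i=\frac{re^{-\kappa r}}{\sigma'(0)\tau}A_{i+1}\quad(i<k),\qquad\delta=r_1e^{-\kappa r_1}A_1 .$$

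Then $A_1\le\dots\le A_k$. Also $\delta\asymp\lambda^{-(k-1)/4}e^{-(1-\beta)R}$, which lies in the stated range. The parameters are

$$W_1=-\frac{r_1}{D'}\,pe_1^T+qe_2^T,\qquad W_i=-\frac r{\bar h}\,pp^T+qq^T\quad(i\ge2),$$

$$b_i=\operatorname{Exp}\big((r_i+\tau)p\big),\qquad a=\frac{6\,q}{\sigma'(0)\tau A_k},\qquad a_0=0 .$$

We have $\lambda\big(r_1^2/D^2+\sum_ir_i^2\big)=(1-\beta)^2$, $\tau=o(r)$ and $|a|=O(\lambda^{-1/4})$. Therefore

$$\lambda|\mathbf W^*|^2\le(1-\beta)^2+\bar h^{-2}+o(1)\le1-\beta .$$

On the input $x(s)$, write $W_ih_{i-1}=-\tilde r_ip+w_iq$, and put

$$t_i=e^{\kappa r_i}w_i/r_i,\qquad\zeta_i=\kappa|\tilde r_i-r_i|+t_i^2 .$$

We claim that $t_i=A_is(1+o(1))$ and $\zeta_i\le2A_i^2$. This is clear for $i=1$, where $\tilde r_1=r_1$ and $w_1=\delta s$.

Suppose that the claim holds for $i$. Then $\zeta_i\le2\lambda$ and $\tau A_i\le\lambda^{1/4}$. By Lemma 5 below and the bounds on $\sigma'$ and $\sigma''$,

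$$h_i=\big(\bar h+O(\tau\zeta_i)\big)p+\sigma'(0)\tau A_is\,(1+o(1))\,q. \tag{6}$$

If $i<k$, this gives $t_{i+1}=A_{i+1}s(1+o(1))$ and

$$\kappa|\tilde r_{i+1}-r|=O(\kappa r\tau A_i^2)=O(\kappa r^3e^{-2\kappa r})A_{i+1}^2=o(A_{i+1}^2).$$

The claim follows by induction. Finally, (6) with $i=k$ gives $f=6s(1+o(1))$. ∎

**Lemma 4** *The implication (4) holds.*

*Proof* By (3), $F'$ and $F''$ are the first two derivatives of $f$ along $V$, and $|V|\le1$. Lemma 1 with $v=2$ bounds $|F|$, $|F'|$ and $|F''|$ by $e^{3R}$ on $[-1,1]$. So the averages of $(1-s^2)F'$ and $sF$ over $\Gamma$ differ from their averages over $[-1,1]$ by $O(e^{-R})$.

Integration by parts gives $\int_{-1}^1(1-s^2)F'\,ds=2\int_{-1}^1sF\,ds$. By Cauchy–Schwarz,

$$\overline{(1-s^2)F'}=2\,\overline{sF}+o(1)\ge12\,\overline{s^2}-4\big(\overline{s^2}\big)^{1/2}+o(1)=4-\frac4{\sqrt3}+o(1)>1 .\qquad∎$$

**Lemma 5** *Let $r,\tau\ge1$, $u=(-\tilde r,w)\in\mathbb R^2$ and $b=\operatorname{Exp}(r+\tau,0)$. Put*

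$$t=e^{\kappa r}w/r,\qquad\zeta=\kappa|\tilde r-r|+t^2,\qquad\omega=\zeta+e^{-\kappa r}+e^{-\kappa\tau}.$$

*If $\omega$ is below a suitable absolute constant, then*

$$\Phi(u,b)=\big(\tau(1+O(\zeta)),\ \tau t(1+O(\omega))\big).$$

*Proof* By scaling and reflection, we may assume that $\kappa=1$ and $w\ge0$. Since $w=re^{-r}t$, we have $|u|=r+O(\zeta)$. The polar angle of $u$ is $\pi-\varphi$, where $\varphi=e^{-r}t(1+O(\zeta))$.

Consider the triangle with vertices $0$, $z=\operatorname{Exp}u$ and $z\oplus_cb$. The sides at $z$ have lengths $|u|$ and $\rho=r+\tau$. They leave $z$ in the directions $-u$ and $e_1$, so they meet at angle $\varphi$. By the hyperbolic law of cosines, the third side $d$ satisfies

$$\cosh d=\cosh(\rho-|u|)+\sinh|u|\,\sinh\rho\,(1-\cos\varphi)=(1+O(\zeta))\cosh\tau .$$

Hence $d=\tau+O(\zeta)$.

Write the angle at $0$ as $\pi-\psi$. By the law of sines,

$$\sin\psi=\frac{\sinh\rho}{\sinh d}\,\sin\varphi=t(1+O(\omega)).$$

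At $w=0$ we have $\psi=0$, because $\rho>\tilde r$. As $w$ increases, $\sin\psi$ stays small, so by continuity $\psi$ stays acute. Thus $\psi=t(1+O(\omega))$.

The vector $\Phi(u,b)$ has length $d$ and polar angle $(\pi-\varphi)-(\pi-\psi)=t(1+O(\omega))$. Passing to Cartesian coordinates gives the result. ∎

## 4 Examples

### 4.1 One Hidden Layer of Width Two

Take $k=1$, $n_0=n_1=2$, $D=1$ and the identity activation. This network has nine parameters, and $R=\sqrt{c/(2\lambda)}$. By Theorems 1(b) and 3, its worst-case sample complexity at any fixed $\varepsilon$ is

$$\exp\Big((1+o(1))\sqrt{2c/\lambda}\Big).$$

For comparison, replace $\Phi(u,b)$ by $u+b$, with Euclidean biases. The proof of Lemma 1 then gives $G_v=\lambda^{-C}$ at every fixed depth, so the step and sample counts in Theorem 1 become polynomial in $1/\lambda$. The exponential cost therefore comes from the Möbius bias.

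### 4.2 Well-Separated Inputs

When $D=1$, the inputs $x(s)$ are nearly equal, but the lower bounds do not depend on this. Take $D=1/\lambda$. Two distinct inputs in Theorem 3 or 4 then have norms at least $D'$ and subtend an angle $\theta\ge e^{-6R}$ at the origin. By the law of cosines, their hyperbolic distance $d$ satisfies

$$\sinh(\kappa d/2)\ge\sinh(\kappa D')\sin(\theta/2).$$

Since $R/\kappa=o(D)$, this gives $d\ge D$. Distinct inputs are thus farther from one another than from the origin, like the leaves of an embedded tree.

## 5 Conclusion

For geodesic weight decay, and in the setting of Sect. 2, the convergence guarantees of [15] admit an explicit rate, and a constant step suffices in the batch case. That rate is necessarily exponential in $\sqrt{ck/\lambda}$ in the worst case, and neither momentum nor RAdam avoids this. The exponent $2R$ is exact for the number of samples at a fixed architecture, and for the number of steps under rule (2).

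For unrestricted deterministic first-order methods, we have only placed the exponent between $2R/3$ and $2R$. Closing this gap remains open. So does the complexity of full-batch training for randomized methods, or in a fixed input dimension.
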